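# The Shape and Complexity of Identified Sets in Semiparametric Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which bounded sets can be identified sets of utility parameters in finite-state dynamic discrete choice models with an unknown distribution of additive shocks. With two alternatives, the identified set is known to be convex and computable by linear programming. With three or more alternatives and any positive discount factor, we show that a bounded set is an identified set if and only if it is semialgebraic and open in its affine hull. Deciding whether a given parameter value belongs to the identified set is complete for the existential theory of the reals. Sharp bounds on a counterfactual choice probability are NP-hard to approximate, even very roughly. The obstacle is computational: for almost every vector of choice probabilities that the model can generate, the Gumbel mixture posterior satisfies a Bernstein–von Mises theorem and its limit is supported on the whole identified set.

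## 1. Introduction

Empirical work with dynamic discrete choice models usually follows Rust (1987) in giving the unobserved utility shocks an extreme value distribution. Economic theory rarely supports this assumption, and it can drive policy conclusions. When it is dropped and the observed state space is finite, utility parameters and counterfactuals are set identified. Inference that is robust to the distribution of shocks then depends on what the identified sets look like and on whether they can be computed.

For binary choice the answer is favorable. Norets and Tang (2014) reduce the restrictions on utilities to a linear system, so the identified set is convex and membership in it is checked by a linear program. Aguirregabiria (2010) and Buchholz, Shum and Xu (2021) obtain point identification with continuous state variables and further assumptions. Christensen and Connault (2023) bound counterfactuals over neighborhoods of a parametric distribution.

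Much less is known for multinomial choice. Chen (2017) relies on exclusion restrictions. Without them, Norets (2011) gives a finite-dimensional characterization of the identified set. Norets and Shimizu (2022), henceforth NS, regard its computation as impractical and instead explore the set by Markov chain Monte Carlo (MCMC) under a Gumbel mixture prior. It has remained open whether a tractable characterization exists. The static case gives grounds for hope, since sharp bounds there solve linear programs (Tebaldi, Torgovitsky and Yang, 2023; see also Mbakop, 2023, and Scheid et al., 2026). The question also matters for methods that map draws of choice probabilities into identified sets, such as Kline and Tamer (2016) and Tamer and Walker (2026).

This paper settles the question. Theorem 1 shows that with three alternatives, *every* bounded open set defined by polynomial inequalities is the identified set of a model with utilities affine in parameters. Up to an affine embedding, no other bounded sets arise. Theorem 2 shows that checking a single parameter value is exactly as hard as solving arbitrary systems of polynomial inequalities. Neither result requires special values of the choice probabilities: in the models we construct, the identified set is constant on a ball of them.

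We then turn to inference. Theorem 3 implies that, under a standard complexity assumption, any valid polynomial-time confidence bound for counterfactuals is sometimes nearly vacuous when the sharp bound is highly informative. Theorem 4 describes the large-sample posterior of NS, for which they prove concentration but leave the limit uncharacterized.

Universality theorems of this kind originate with Mnëv (1988) and Shor (1991); Datta (2003) proves one for Nash equilibria. We borrow from that literature the plan of encoding addition and multiplication by small configurations. Hardness results are known for testing random utility with unrestricted preferences (Smeulders, Cherchye and De Rock, 2021) and for identification in linear causal models (Dörfler et al., 2024). The new ingredients here are a sharp bilinear inequality for *Emax* functions and a way to approach equality in many copies of it while holding all choice probabilities fixed.

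Section 2 sets up the model, and Section 3 gives two properties of *Emax* functions. Section 4 treats identified sets, and Section 5 treats inference. Section 6 discusses extensions and limitations. Longer proofs are in the appendices.

## 2. General Model Setup

The observed state is $x\in X=\{1,\dots,K\}$ and the action is $j\in\{0,\dots,J\}$. The per-period payoff is $u(x,j;\theta)+\epsilon_j$, where $u$ is affine in $\theta\in\mathbb R^d$ and $\epsilon_0=0$. The discount factor $\beta\in[0,1)$ and the rows of transition probabilities $G_x^j$ are known.

The shocks $\epsilon=(\epsilon_1,\dots,\epsilon_J)$ are i.i.d. over time and independent of the other variables. Their distribution $F$ belongs to the class $\mathcal F$ of distributions with finite first moments and a positive density. As in Section 4.2 of NS, the location and scale of $F$ are unrestricted. Section 6 covers the zero mean normalization.

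Let $M(z)=\max\{0,z_1,\dots,z_J\}$, and let $c(z)\in\{0,1\}^{J+1}$ indicate the maximizer when it is unique. With $e=-\epsilon$, define
$$W(z)=E\,M(z-e),\qquad \Lambda(z)=E\,c(z-e).$$
The *Emax* function $Q$ and the value differences $z(x)$ uniquely solve
$$z_j(x)=u(x,j;\theta)-u(x,0;\theta)+\beta(G_x^j-G_x^0)Q,\tag{1}$$
$$Q(x)-u(x,0;\theta)-\beta G_x^0Q=W(z(x)).\tag{2}$$
The conditional choice probabilities (CCPs) are $p(j|x)=\Lambda_j(z(x))$, collected in $P(\theta,F)$. The identified set is
$$I(P)=\{\theta:\ P(\theta,F)=P\text{ for some }F\in\mathcal F\}.$$

For $F\in\mathcal F$, the map $\Lambda$ is injective (Hotz and Miller, 1993). Indeed, when $z$ changes, the total probability of the actions with the largest gain strictly increases.

Two special cases serve as benchmarks. If $J=1$, the CCPs order the values $z(x)$ and give the slopes of $W$ at them, so the restrictions on $(\theta,Q)$ are linear. If $\beta=0$, then $\theta$ determines each $z(x)$. For fixed $J$, the indifference hyperplanes then cut $\mathbb R^J$ into polynomially many cells, and membership is a linear program in the cell probabilities. In both cases $I(P)$ is a finite union of polyhedra, with strict inequalities allowed.

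A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding whether such a set, given with integer coefficients, is nonempty. It contains NP.

## 3. Properties of the *Emax* Function

### 3.1 Exact Matching with Few Components

Fix distinct points $z^1,\dots,z^L\in\mathbb R^J$, and let $\Omega$ be the set of $e$ for which each $z^l-e$ has a unique maximizer. For $e\in\Omega$, put
$$h(e)=\big(e;\ M(z^l-e),\,c_1(z^l-e),\dots,c_J(z^l-e),\ l=1,\dots,L\big)\in\mathbb R^D,$$
where $D=J+L(J+1)$.

**Lemma 1.** *For $\bar h\in\mathbb R^D$, the following are equivalent:*

*(i) $\bar h=E\,h(e)$ for some $F\in\mathcal F$;*

*(ii) $\bar h$ is interior to the convex hull of $h(e^1),\dots,h(e^{2D})$ for some $e^k\in\Omega$;*

*(iii) $\bar h$ is interior to the convex hull of the expectations of $h$ under $2D$ location-scale Gumbel distributions for $\epsilon$.*

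The proof is in Appendix B. The lemma shows that $2J+2K(J+1)$ Gumbel components reproduce the CCPs and the *Emax* function of any $F\in\mathcal F$. Lemma 5 of NS obtains exact matching with $J+1$ components per cell, and the number of cells can be of order $K^J$. In particular, our results on $I(P)$ are the same for $\mathcal F$ and for finite Gumbel mixtures.

### 3.2 A Bilinear Inequality

Let $J=2$. For $a\in(0,1/3]$, let $V_1(a),\dots,V_6(a)$ be the points
$$(0,a),\quad(0,1-a),\quad(a,1),\quad(1-a,1),\quad(1-a,1-a),\quad(a,a).$$
They lie on the boundary of the triangle $\Delta=\{0\le e_1\le e_2\le1\}$, whose barycentric coordinates are $\lambda=(e_1,\,e_2-e_1,\,1-e_2)$. Define
$$\varphi_a(e)=\sum_{l=1}^6(-1)^{l+1}M(V_l(a)-e).$$

**Lemma 2.** *For all $e\in\mathbb R^2$,*
$$\varphi_a(e)=\Big(\min_{i=1,2,3}\min\{a,\ \lambda_i,\ 1-a-\lambda_i\}\Big)_+.\tag{3}$$
*Consequently $3a\,\varphi_{1/3}\le\varphi_a\le a$. The function $\varphi_a$ vanishes off the interior of $\Delta$ and equals $a$ at the center $e^\circ=(1/3,2/3)$.*

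The derivation is in Appendix A. For $b\in\mathbb R^2$, let
$$H(b,a)=\sum_{l=1}^6(-1)^{l+1}W(b+V_l(a))=E\,\varphi_a(e-b).$$
By the lemma, every distribution of shocks satisfies
$$H(b,a)\ \ge\ a\cdot 3H(b,1/3).\tag{4}$$
Equality holds if the only mass inside $b+\Delta$ is at its center, and $3H(b,1/3)$ is then that mass. A linear combination of values of $W$ can thus multiply a probability by a utility difference. In a dynamic model, the utility difference $a$ can itself depend on values of $W$ through (1).

## 4. Identified Sets

### 4.1 A Model for a System of Quadratic Inequalities

A *quadratic system* is a list of inequalities in $\theta\in\mathbb R^d$ and $y\in\mathbb R^N$,
$$q_k(\theta,y)=\ell_k(\theta,y)+\sum_{i\in\mathcal N_k}y_i\,\ell_{ki}(y)<0,\qquad k=1,\dots,s,\tag{5}$$
where $\ell_k$ and $\ell_{ki}$ are affine and $\mathcal N_k\subset\{1,\dots,N\}$. Given $\beta\in(0,1)$, we associate with (5) a model with $J=2$ and $K=6N+6\sum_k|\mathcal N_k|+2s$ states.

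Fix weights $w>0$, $w'\ge w$ and $w''\ge0$ with $Kw+3w'+w''=1$. Let $\gamma\in(0,1/4]$ be the absolute constant defined in Appendix B. Put
$$m_0=\gamma w/N,\qquad \alpha_k=\frac{k}{3(s+1)},\qquad b_n=(10n,20n).$$
The states form three layers, and we first specify their intended value differences. The constants $\kappa,\kappa'>0$ are chosen below.

1. For each $i\le N$, six states have $z=b_i+V_l(1/3)$. Their values of $W$ define
$$y_i=y_i(F)=3H(b_i,1/3)/m_0\in[0,1/m_0].$$

2. For each $k$ and $i\in\mathcal N_k$, six states have $z=b_i+V_l(a_{ki})$, where $a_{ki}=\alpha_k+\kappa\,\ell_{ki}(y)$.

3. For each $k$, a state $x_k$ has $z=b_{N+k}$ and a state $x_k'$ has $z=b_{N+k}+t_k(1,1)$, where
$$t_k=\kappa'\Big[\ell_k(\theta,y)+\frac1\kappa\sum_{i\in\mathcal N_k}\Big(\frac{H(b_i,a_{ki})}{m_0}-\alpha_ky_i\Big)\Big].\tag{6}$$

These prescriptions have the form
$$z_j(x)=u(x,j;\theta)+\sum_{x'}B_j(x,x')\,W(z(x')),\qquad j=1,2,\tag{7}$$
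which defines payoffs $u(x,j;\theta)$ affine in $\theta$. The coefficient $B_j(x,x')$ is zero unless $x'$ is in an earlier layer than $x$. Each row of $B_j$ sums to zero, because $H$ is an alternating sum.

Choose $\kappa$ and then $\kappa'$ so small that three conditions hold:

- $|\kappa\ell_{ki}|<1/(6(s+1))$ on $[0,1/m_0]^N$;
- $|t_k|\le1$ for all $F$ and all $\theta\in[-1,1]^d$;
- $|B_j(x,x')|\le\beta/(2K)$ for all $j,x,x'$.

The first condition places $a_{ki}$ in a subinterval of $(0,1/3)$, and these intervals are disjoint for different $k$. The second can then be met because $0\le H\le1/3$. To complete the model, set
$$u(x,0;\theta)=0,\qquad G_x^0(x')=\frac1K,\qquad G_x^j(x')=\frac1K+\frac{B_j(x,x')}{\beta}.$$
By (2), $Q(x)-W(z(x))$ does not depend on $x$, so (1) reduces to (7). The solution of the dynamic program therefore has the intended value differences, whatever $F$ is. Action 0 is a renewal action, and all transition probabilities lie in $[1/(2K),3/(2K)]$.

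**Lemma 3.** *There are CCPs $P^*$ for this model with the following properties.*

*(i) All entries of $P^*$ are at least $w'$, and $p^*(0|x_k')-p^*(0|x_k)\ge w$ for every $k$. Also, $p^*(0|x_1')\ge w''$ and $p^*(0|x_1)\le w'+Kw$.*

*(ii) If $\|P(\theta,F)-P^*\|_\infty\le\gamma w$, then $(\theta,y(F))$ solves (5).*

*(iii) If $(\theta,y)\in[-1,1]^d\times(0,1)^N$ solves (5) and the CCPs $P$ satisfy $\|P-P^*\|_\infty\le\gamma w$, then $P=P(\theta,F)$ for some $F\in\mathcal F$. The mean of $F$ can be prescribed arbitrarily.*

*For rational inputs, the model and $P^*$ can be computed in polynomial time.*

Part (ii) is short. Inequality (4) gives $H(b_i,a_{ki})\ge m_0a_{ki}y_i$, and hence
$$t_k\ge\kappa'q_k(\theta,y(F)).\tag{8}$$
By part (i), $p(0|x_k')>p(0|x_k)$. Since $\Lambda_0(z)=\Pr(e>z)$ is nonincreasing in $z$, this forces $t_k<0$. The remaining claims are proved in Appendix B.

The next lemma, also proved there, shows that quadratic systems are general enough.

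**Lemma 4.** *For a finite list of polynomials $g$, let $S$ be the set of $\theta\in(-1,1)^d$ such that all $g(\theta,\xi)$ are positive for some $\xi\in(-1,1)^{d'}$. There is a quadratic system whose solutions lie in $(-1,1)^d\times(0,1)^N$ and project onto $S$. For rational inputs it can be computed in polynomial time.*

### 4.2 Universality

**Theorem 1.** *Suppose (i) $J\ge2$; (ii) $\beta\in(0,1)$; (iii) $S\subset\mathbb R^d$ is nonempty and bounded. Then $S$ is the identified set of a model with $J+1$ alternatives and discount factor $\beta$ if and only if $S$ is semialgebraic and open in its affine hull.*

*If $S$ is open and semialgebraic and $J=2$, one can choose a model with positive transition probabilities and CCPs $P^*\ge1/4$ such that*
$$I(P)=S\qquad\text{whenever }\|P-P^*\|_\infty\le\gamma/(4K).$$

*Proof.* **Necessity.** Fix a model and $P$, and group together states with equal CCPs. Call $(\theta,Q)$ feasible if, for some $F\in\mathcal F$, it solves (1)–(2) and yields $P$. Both $z(x)$ and the left side of (2), denoted $A(x)$, are affine in $(\theta,Q)$. Let $\mathcal L$ be the affine subspace on which they are constant within groups.

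By injectivity of $\Lambda$ and Lemma 1, $(\theta,Q)$ is feasible exactly when:

- it belongs to $\mathcal L$;
- the values $z^1,\dots,z^L$ of different groups are distinct;
- for some mean $\bar e$, the vector $\bar h$ formed from $\bar e$ and the groups' values of $A$ and CCPs satisfies Lemma 1(ii).

Lemma 1(ii) says that $\bar h$ is a convex combination of the $h(e^k)$ with positive weights, and that the matrix with columns $(1,h(e^k))$ has a right inverse. Feasibility is therefore expressed by an existential formula over the reals of polynomial length. By the Tarski–Seidenberg theorem, $I(P)$ is semialgebraic.

With $\bar e$ and the $e^k$ held fixed, the last two conditions survive small changes of $(\theta,Q)$. The feasible set is thus open in $\mathcal L$, and its projection $I(P)$ is open in the projection of $\mathcal L$.

**Sufficiency for open $S$ and $J=2$.** Rescale $\theta$ so that $S\subset(-1,1)^d$. An open semialgebraic set is a finite union $\bigcup_i\bigcap_l\{g_{il}>0\}$ with polynomial $g_{il}$ (Bochnak, Coste and Roy, 1998, Theorem 2.7.2). Scale the polynomials so that $|g_{il}|<1$ on the cube. A point $\theta$ of the cube is in $S$ if and only if there are $\xi_i,\zeta_i\in(-1,1)$ with
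$$\zeta_i>0,\qquad \xi_i<g_{il}(\theta)\ \text{ for all }i,l,\qquad \sum_i\zeta_i\xi_i>0.$$
Indeed, these inequalities force some $\xi_i>0$. Conversely, if some $\xi_i$ can be positive, we take the other weights $\zeta_{i'}$ small. Now apply Lemma 4, and then Lemma 3 with $(w,w',w'')=(1/(4K),1/4,0)$.

**Lower-dimensional $S$.** Write $S$ as the intersection of its affine hull with a bounded open semialgebraic set, and realize the latter as above. For each equation $\ell(\theta)=0$ defining the affine hull, add a state that is never entered and that leads to the uniform distribution on the old states under every action. Give it payoffs $0$ and $b_{N+1}+(\ell(\theta),0)$ for action 0 and actions $(1,2)$, and assign it the CCPs of $x_1$. By injectivity of $\Lambda$, this adds exactly the restriction $\ell(\theta)=0$.

**More alternatives.** Let actions $3,\dots,J$ copy the payoffs and transitions of action 0, and divide the probability of action 0 equally among these $J-1$ actions. For any $F\in\mathcal F$, put $\zeta=\max\{0,\epsilon_3,\dots,\epsilon_J\}$. Up to a constant in $Q$, the model is then the three-action model with shocks $\tilde\epsilon=(\epsilon_1-\zeta,\epsilon_2-\zeta)$, which have a positive density.

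Conversely, given $\tilde\epsilon$, take independent standard normals $\xi_0,\xi_3,\dots,\xi_J$, independent of $\tilde\epsilon$. Set $\epsilon_j=\xi_j-\xi_0$ for $j\ge3$ and $\epsilon_j=\tilde\epsilon_j+\zeta$ for $j=1,2$. This distribution is in $\mathcal F$ and gives the equal division. The identified set is unchanged. ∎

An identified set can thus be a disc, so no finite family of linear systems in $\theta$ and auxiliary variables describes identified sets in general. It can have any number of holes and components.

The number of components can even be exponential in $K$ for a scalar parameter. Consider the system
$$|v_0-\theta|<\sigma,\qquad |v_{i+1}-2v_i^2+1|<\sigma\ \ (0\le i<n),\qquad v_n+4^{n+1}\sigma<0,$$
with $\theta,v_i\in(-1,1)$ and $\sigma\in(0,1)$. The map $v\mapsto2v^2-1$ is 4-Lipschitz on $[-1,1]$, so the system is solvable exactly when its $n$th iterate $\cos(2^n\arccos\theta)$ is negative. After an affine change of the $v_i$, Lemma 3 gives a model with $O(n)$ states whose identified set consists of $2^{n-1}$ disjoint intervals.

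### 4.3 Computational Complexity

**Theorem 2.** *Fix $J\ge2$ and a rational $\beta\in(0,1)$. Deciding whether $\theta\in I(P)$, given rational $(u,G,P,\theta)$, is $\exists\mathbb R$-complete. For $J=2$ it remains $\exists\mathbb R$-hard under the promise that the answer is the same for all CCPs within $\gamma/(4K)$ of $P$.*

*Proof.* The formula in the proof of Theorem 1 places the problem in $\exists\mathbb R$.

Deciding whether finitely many integer polynomials are simultaneously positive at some point is $\exists\mathbb R$-complete (Matoušek, 2014; Schaefer and Štefankovič, 2017). Homogenize them with a new variable $\xi_0$ and add the inequality $\xi_0>0$. Solutions can then be rescaled into the open cube. Lemmas 4 and 3, with $(w,w',w'')=(1/(4K),1/4,0)$, give in polynomial time a model whose payoffs do not depend on $\theta$. If the system is solvable, the model generates every CCP vector in the ball around $P^*$. Otherwise it generates none of them. For $J>2$, add copies of action 0 as before. ∎

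The difficulty needs both forward-looking behavior and a third alternative. By Section 2, removing either gives a polynomial-time problem.

## 5. Inference

### 5.1 Bounds on Counterfactuals

Consider a policy that taxes one action at one state. Let $\eta(F)$ be the probability of that action at that state after the tax. When the payoffs are known, the sharp upper bound is
$$\bar\eta(P)=\sup\{\eta(F):\ F\in\mathcal F\text{ generates }P\}.$$

**Theorem 3.** *Fix rational $\beta\in(0,1)$ and $\delta\in(0,1/2)$. Given a model with $J=2$ and known payoffs, CCPs $P^*$ that it can generate, and such a tax, it is NP-hard to distinguish between:*

*(a) $\bar\eta(P)\le\delta$ for all $P$ within $\gamma\delta/(4K)$ of $P^*$;*

*(b) each such $P$ is generated by a finite Gumbel mixture $F$ with $\eta(F)\ge1-\delta$.*

The proof is in Appendix B. In the instances used there, the action has probability at least $1-\delta$ before the tax. It is thus hard to tell whether the tax must nearly eliminate the action or might have almost no effect.

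The theorem limits all statistical procedures. Let BPP denote the class of problems solvable in randomized polynomial time with bounded error.

**Corollary 1.** *Suppose (i) $\mathrm{NP}\not\subset\mathrm{BPP}$; (ii) the sample size is a polynomial in the size of the model description; (iii) a randomized polynomial-time procedure returns a bound $\hat\eta$ with $\Pr(\hat\eta\ge\eta(F))\ge1-\alpha$, for a fixed $\alpha\in(0,1/2)$, in the instances of Theorem 3 whenever a finite Gumbel mixture $F$ generates $P^*$. Then there are instances of type (a) in which*
$$\Pr(\hat\eta\ge1-\delta)>1-2\alpha.$$

*Proof.* Data can be simulated from $(G,P^*)$ without knowing $F$. In case (b), $\Pr(\hat\eta\ge1-\delta)\ge1-\alpha$. If this probability were at most $1-2\alpha$ in every instance of type (a), repeated simulation would distinguish the two cases. ∎

In particular, the corollary covers intervals formed from the extremes of polynomially many MCMC draws.

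### 5.2 The Limiting Posterior

The coverage argument in Section 5.4 of NS assumes a Bernstein–von Mises theorem for the CCPs. Their discussion of the limiting posterior assumes continuity of the conditional prior given the CCPs. Lemma 1 allows us to prove both limit results outside a null set, without these assumptions.

The data are $n$ independent panels of fixed length. Let $\hat P$ be the vector of sample choice frequencies and $\Sigma_0$ its asymptotic variance. We regard CCPs as points in $\mathbb R^{KJ}$.

**Theorem 4.** *Suppose (i) the initial distribution is known and every state is observed with positive probability; (ii) every number of Gumbel components has positive prior probability; (iii) given that number, $\theta$ and the mixture parameters have a positive continuous prior density. Then for Lebesgue almost every $P_0$ with $I(P_0)\ne\emptyset$, the following hold in probability under $P_0$:*

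*(a) the posterior of $\sqrt n(P-\hat P)$ converges in total variation to $N(0,\Sigma_0)$;*

*(b) the posterior of $\theta$ converges weakly to the conditional prior $\Pi(\theta\in\cdot\,|P=P_0)$, whose support is the closure of $I(P_0)$.*

The proof is in Appendix B. Convergence to a conditional prior is familiar under continuity assumptions; see Moon and Schorfheide (2012) and Plagborg-Møller (2019). The point here is that the exact posterior misses no open part of the identified set.

Since Theorem 1 holds on a ball of CCPs, the support of the limiting posterior can be the closure of any nonempty bounded open semialgebraic set, for a set of data generating processes of positive measure.

## 6. Extensions

Theorems 1–3 also hold if $F$ is required to have zero mean. For necessity, set $\bar e=0$ in the proof of Theorem 1. For sufficiency, use the free mean in Lemma 3(iii); when $J>2$, give $\tilde\epsilon$ the mean $-(E\zeta,E\zeta)$.

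Universality also holds for local sensitivity analysis. Let $J=2$, and restrict $F$ to an arbitrarily small neighborhood of the logit distribution in the NS distance $\int(1+\sum_j|\epsilon_j|)\,|f_1-f_2|\,d\epsilon$. Every nonempty bounded open semialgebraic set is still an identified set. The required change in the construction follows the proof of Lemma 3.

Theorems 1–3 concern the class of all models. They do not show that a particular empirical model is hard. The constructions use specially chosen payoffs and transitions, and shock densities that may be sharply peaked and dependent across alternatives. We do not know what happens under a fixed bound on the density or under independence across alternatives. Theorem 4 is not uniform in $K$ or $P_0$ and says nothing about its exceptional null set.

## 7. Conclusion

The convexity and tractability of identified sets in dynamic binary choice do not extend to three alternatives. Bounded identified sets then take every relatively open semialgebraic shape, and checking one parameter value is complete for the existential theory of the reals. Mixture priors are flexible enough to reach the entire identified set. Under standard complexity assumptions, however, a method that is fast, valid and sharp must use structure beyond the general model.

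## References

Aguirregabiria, V. (2010). Another look at the identification of dynamic discrete decision processes: An application to retirement behavior. *Journal of Business & Economic Statistics* 28.

Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Buchholz, N., M. Shum and H. Xu (2021). Semiparametric estimation of dynamic discrete choice models. *Journal of Econometrics* 223.

Chen, L.-Y. (2017). Identification of discrete choice dynamic programming models with nonparametric distribution of unobservables. *Econometric Theory* 33.

Christensen, T. and B. Connault (2023). Counterfactual sensitivity and robustness. *Econometrica* 91.

Danzer, L., B. Grünbaum and V. Klee (1963). Helly's theorem and its relatives. *Proceedings of Symposia in Pure Mathematics* 7.

Datta, R. (2003). Universality of Nash equilibria. *Mathematics of Operations Research* 28.

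Dörfler, J., B. van der Zander, M. Bläser and M. Liśkiewicz (2024). On the complexity of identification in linear structural causal models. *NeurIPS*.

Hotz, V. J. and R. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies* 60.

Kline, B. and E. Tamer (2016). Bayesian inference in a class of partially identified models. *Quantitative Economics* 7.

Matoušek, J. (2014). Intersection graphs of segments and $\exists\mathbb R$. arXiv:1406.2636.

Mbakop, E. (2023). Identification in some discrete choice models: A computational approach. arXiv:2305.15691.

Mnëv, N. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics* 1346.

Moon, H. R. and F. Schorfheide (2012). Bayesian and frequentist inference in partially identified models. *Econometrica* 80.

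Motzkin, T. and E. Straus (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17.

Norets, A. (2011). Semiparametric identification of dynamic multinomial choice models. Unpublished manuscript, as described in NS.

Norets, A. and K. Shimizu (2022). Semiparametric Bayesian estimation of dynamic discrete choice models. arXiv:2202.04339.

Norets, A. and X. Tang (2014). Semiparametric inference in dynamic binary choice models. *Review of Economic Studies* 81.

Plagborg-Møller, M. (2019). Bayesian inference on structural impulse response functions. *Quantitative Economics* 10.

Rust, J. (1987). Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. *Econometrica* 55.

Schaefer, M. and D. Štefankovič (2017). Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems* 60.

Scheid, A., J. Wan, G. Aridor, N. Kallus and A. Bibaut (2026). Semiparametric inference on identification sets in choice modeling. arXiv:2607.21790.

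Shor, P. (1991). Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics*. AMS.

Smeulders, B., L. Cherchye and B. De Rock (2021). Nonparametric analysis of random utility models: Computational tools for statistical testing. *Econometrica* 89.

Tamer, E. and C. Walker (2026). Nonparametric Bayesian inference for partially identified discrete response models. arXiv:2608.25814.

Tebaldi, P., A. Torgovitsky and H. Yang (2023). Nonparametric estimates of demand in the California health insurance exchange. *Econometrica* 91.

## Appendix A. Closed Form of the Alternating Sum

*Proof of Lemma 2.* Write $\bar a=1-a$. Since
$$M(z-e)=\int_0^\infty\big(1-1\{e+t(1,1)\ge z\}\big)\,dt,$$
we have $\varphi_a(e)=\int_0^\infty\chi(e+t(1,1))\,dt$, where $\chi(v)=\sum_l(-1)^l1\{v\ge V_l(a)\}$. Grouping the six points by their first coordinate gives
$$\chi=1_{[a,\bar a)\times[\bar a,1)}-1_{[0,a)\times[a,\bar a)}.$$
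On the line $v_2=v_1+\lambda_2$, the function $\chi$ equals $-1$ for $v_1\in I_-$ and $+1$ for $v_1\in I_+$, where
$$I_-=\big[\max\{0,a-\lambda_2\},\ \min\{a,\bar a-\lambda_2\}\big),$$
$$I_+=\big[\max\{a,\bar a-\lambda_2\},\ \min\{\bar a,1-\lambda_2\}\big).$$
Because $\bar a-a\ge a$, both intervals have length $(\min\{a,\lambda_2,\bar a-\lambda_2\})_+$. Also, $I_-$ lies to the left of $I_+$. Hence
$$\begin{aligned}\varphi_a(e)&=|I_+\cap[e_1,\infty)|-|I_-\cap[e_1,\infty)|\\&=\Big(\min\big\{a,\ \lambda_2,\ \bar a-\lambda_2,\ e_1-\max\{0,a-\lambda_2\},\ \min\{\bar a,1-\lambda_2\}-e_1\big\}\Big)_+.\end{aligned}$$
The last two entries equal $\min\{\lambda_1,\bar a-\lambda_3\}$ and $\min\{\bar a-\lambda_1,\lambda_3\}$. This proves (3).

Since $\bar a\ge2/3$, formula (3) gives $\varphi_a\ge\min\{a,\varphi_{1/3}\}$. Both $a$ and $\varphi_{1/3}$ lie in $[0,1/3]$, so their minimum is at least $3a\varphi_{1/3}$. The other claims are immediate from (3). ∎

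## Appendix B. Proofs and Intermediate Results

For smooth compactly supported $\psi$ on $\mathbb R^J$, define
$$\mathcal D\psi=(-1)^{J+1}(\partial_1+\dots+\partial_J)\,\partial_1\cdots\partial_J\psi.$$

**Lemma 5.** *Adding $\mathcal D\psi$ to the density of $e$ preserves total mass and the mean, adds $\psi$ to $W$, and adds $\partial_j\psi$ to $\Lambda_j$ for $j=1,\dots,J$.*

*Proof.* Every term of $\mathcal D$ has order at least two, so $\mathcal D\psi$ integrates affine functions to zero. Almost everywhere, $\sum_j(\partial_jM)(z-e)=1-1\{e>z\}$. Integration by parts gives
$$\int M(z-e)\,\mathcal D\psi(e)\,de=(-1)^J\int_{e>z}\partial_1\cdots\partial_J\psi(e)\,de=\psi(z).$$
Differentiating in $z_j$ gives the last claim. ∎

For $J=2$, fix smooth $\psi_1,\psi_2$ supported in $(-1,1)^2$, with $\psi_j(0)=0$ and $\nabla\psi_j(0)$ equal to the $j$th unit vector. Set
$$C_0=\sup\big(|\mathcal D\psi_1|+|\mathcal D\psi_2|\big),\qquad\gamma=\min\{1/4,\ 1/(12C_0)\}.$$

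*Proof of Lemma 1.* We first show that no nonzero affine function of $h(e)$ vanishes almost everywhere. Suppose one does, and integrate it against $\mathcal D\psi$. By Lemma 5, the corresponding linear combination of the values $\psi(z^l)$ and $\partial_j\psi(z^l)$ is zero for every $\psi$. The points are distinct, so these coefficients vanish. What remains is an affine function of $e$, which must also be zero.

Assume (i). If $\bar h$ were not interior to the convex hull of $h(\Omega)$, some nonzero affine function would be nonnegative on $h(\Omega)$ and nonpositive at $\bar h$. Since $F$ has a positive density, this function of $h(e)$ would vanish almost everywhere, a contradiction. By Steinitz's theorem, an interior point of the convex hull of a subset of $\mathbb R^D$ is interior to the convex hull of at most $2D$ of its points (Danzer, Grünbaum and Klee, 1963). This gives (ii), with repetitions allowed.

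Assume (ii). Under the Gumbel distribution for $\epsilon$ with location $-e^k$ and scale $\sigma\to0$, the expectation of $h$ tends to $h(e^k)$. This holds because $h$ is continuous at $e^k$ and grows at most linearly. Being interior to the convex hull of finitely many points is preserved under small perturbations of those points, so (iii) follows.

Finally, (iii) implies (i) by mixing. ∎

*Proof of Lemma 3.* An *$r$-square* at $b$ is the set $b+[-r,r]^2$, and mass placed on a square is spread uniformly. *Block $n$* is $b_n+[-2,2]^2$.

**Definition of $P^*$.** The vector $c(v)$ depends only on the signs of $v_1$, $v_2$ and $v_2-v_1$. Call a configuration of the points $z(x)$ *regular* if it has the form in Section 4.1, with each $a_{ki}$ in its interval and each $t_k\in[-1,0)$. Its $K$ points are distinct. Moreover, the three signs of $z(x)-z(x')$ are the same in all regular configurations:

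- The difference between a point of a higher block and a point of a lower block has all three signs positive.
- Within block $i\le N$, the signs are determined by comparisons of barycentric coordinates. For $V_l(a)$ these are a permutation of $(0,a,1-a)$, and the order of the numbers $0$, $a_{ki}$, $1/3$, $2/3$, $1-a_{ki}$ is fixed.
- Within block $N+k$, only the sign of $t_k$ matters.

Consider the following three parts of a distribution for $e$.

- *Near masses:* mass $w$ on the $r$-square at each $z(x)$.
- *Extra mass:* mass $w''$ on the $r$-square at $b_{N+1}-r(5,2)$.
- *Far masses:* mass $w'$ on each of the 1-squares at $R_0(1,1)$, $-R_1(1,0)$ and $-R_2(0,1)$.

For large $R_j$, the $j$th far square lies outside all blocks, and on it action $j$ is chosen at every state. For small $r$, the extra mass chooses action 1 at $x_1$ and action 0 at $x_1'$. At other states its choice is determined by the order of blocks.

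For small $r$, the contribution of the near mass at $z(x')$ to the CCPs at $x$ depends only on the three signs of $z(x)-z(x')$. Its entries are multiples of $w/8$. The total contributions at the points $z(x)$ are therefore independent of the regular configuration, of small $r$ and of large $R_j$. They define $P^*$.

**Part (i) and computation.** The far masses give $P^*\ge w'$. The two near masses in block $N+k$ contribute $5w/4$ to $p^*(0|x_k')$ and $w/4$ to $p^*(0|x_k)$. All other masses contribute equally to both, except that the extra mass adds $w''$ to $p^*(0|x_1')$ and nothing to $p^*(0|x_1)$. This proves (i). The constants $\kappa$ and $\kappa'$ can be powers of $1/2$ of polynomial bit length, so the whole construction takes polynomial time.

**Part (iii).** Fix a solution $(\theta,y)$ and put $a_{ki}=\alpha_k+\kappa\ell_{ki}(y)$. This fixes the points of the first two layers. We build the density of $e$ in three steps, with $r$ sufficiently small.

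*Step 1.* Take a standard normal density with total mass $r$ and the near masses of the first two layers. For each $i$, add mass $m_i$ on the $r$-square at the center $b_i+e^\circ$.

The functions $\varphi_a$ are bounded and Lipschitz and vanish off the interior of $\Delta$. The normal density and the near masses therefore contribute $O(r)$ to $H(b_i,a)$. The central square contributes $m_i(a+O(r))$. We can thus choose $m_i$ so that
$$3H(b_i,1/3)=m_0y_i$$
holds exactly. Then $m_i\to m_0y_i\in(0,m_0)$ and $H(b_i,a_{ki})\to m_0y_ia_{ki}$ as $r\to0$. Define $t_k$ by (6). We obtain
$$t_k\to\kappa'q_k(\theta,y)<0.\tag{9}$$
The configuration is regular. Since $t_k$ stays away from zero, the description of $P^*$ above applies for all small $r$.

*Step 2.* Add the near masses of the third layer and the extra mass. Add the far masses, each reduced by $(r+\sum_im_i)/3$, so that the total mass is one. They remain positive, since $r+\sum_im_i\le2\gamma w$ for small $r$.

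These additions lie outside all the triangles $b_i+\Delta$, so they change no $H(b_i,a)$. The points $z(x)$ therefore solve (7). The far masses contribute a positive multiple of $(R_0-R_1,R_0-R_2)$ to the mean, so any mean can be attained with arbitrarily large $R_j$.

The resulting CCPs $P^\circ$ satisfy $\|P^\circ-P^*\|_\infty\le r+\sum_im_i$. Hence $\|P-P^\circ\|_\infty\le3\gamma w$.

*Step 3.* Add $\mathcal D\psi$ to the density, where
$$\psi(z)=r\sum_x\sum_{j=1}^2\big(p(j|x)-p^\circ(j|x)\big)\,\psi_j\Big(\frac{z-z(x)}r\Big).$$
The terms for different $x$ are supported in the disjoint near squares. On each of them,
$$|\mathcal D\psi|\le\frac{3\gamma wC_0}{r^2}\le\frac{w}{4r^2},$$
which is the density of the near mass. The normal part keeps the new density positive.

Since $\psi$ vanishes at every $z(x)$, Lemma 5 shows that the values $W(z(x))$ are unchanged. The same points therefore still solve (7). The gradients of $\psi$ change the CCPs from $P^\circ$ to $P$, and the mean is preserved. ∎

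*The logit neighborhood in Section 6.* Take $w''=0$ and $w$ small, so that $w'$ is just below $1/3$. Let $E_j$ be the set of $e$ at which action $j$ is uniquely optimal for every $z$ in a fixed ball containing all blocks. It is disjoint from that ball. Under logit shocks multiplied by $R$, its probability tends to $1/3$ as $R\to\infty$.

Replace the $j$th far square by the multiple of this scaled logit density on $E_j$ that has the same mass. Apart from the choice of the mean, the preceding proof is unchanged. Now divide all payoffs and shocks by $R$, which preserves the CCPs.

The resulting density has three parts. The first is the logit density times a factor near one, on sets of total probability near one. The second has mass $O(Kw)$ and lies in a fixed bounded set. The third is a normal density with mass $r$. The distance to the logit distribution is therefore arbitrarily small for small $w$, large $R$ and small $r$, where only $r$ depends on $(\theta,y)$. Lemma 3(ii) holds for every $F$, so the identified set is unchanged. ∎

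*Proof of Lemma 4.* List monomials $\mu_1,\dots,\mu_{N-1}$, beginning with the coordinates of $(\theta,\xi)$. Each later monomial is to be a product $\mu_l=\mu_i\mu_j$ of two earlier ones, and the list is to include every nonconstant monomial of the polynomials $g$. Introduce variables $v_l$ and $\sigma$, and impose
$$\theta\in(-1,1)^d,\qquad v_l\in(-1,1),\qquad\sigma\in(0,1),$$
$$|v_l-\theta_l|<\sigma\ \ (l\le d),\qquad|v_l-v_iv_j|<\sigma\ \ (\mu_l=\mu_i\mu_j).$$
For each polynomial $g=g_0+\sum_lg_l\mu_l$, also impose
$$g_0+\sum_lg_lv_l>2\sigma\sum_l|g_l|\deg\mu_l.$$

Given a solution, put $\xi=(v_{d+1},\dots,v_{d+d'})$. Induction gives $|v_l-\mu_l(\theta,\xi)|\le(2\deg\mu_l-1)\sigma$, so every $g(\theta,\xi)$ is positive. Conversely, if every $g(\theta,\xi)$ is positive, the exact monomials and a small $\sigma$ give a solution. The variables $y=((v_l+1)/2,\ \sigma)$ put the system in the form (5). ∎

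*Proof of Theorem 3.* It is NP-hard to decide whether a graph on $N$ vertices has an independent set of size greater than a given $k_0\ge1$. Write $j\sim i$ for adjacency, and let
$$q^\circ(y)=\sum_iy_i\Big(y_i+\sum_{j\sim i}y_j-\frac1{k_0}\sum_jy_j\Big).$$
The minimum of $\sum_iy_i(y_i+\sum_{j\sim i}y_j)$ over the unit simplex is the reciprocal of the size of a largest independent set (Motzkin and Straus, 1965). Thus, if the answer is no, $q^\circ\ge0$ on $[0,\infty)^N$. If it is yes, homogeneity and continuity give $y\in(0,1)^N$ with $q^\circ(y)<0$.

Apply Section 4.1 to the single inequality $q_1=q^\circ-1<0$, with
$$(w,w',w'')=\big(\delta/(4K),\ \delta/4,\ 1-\delta\big).$$
This inequality holds for small $y$. By Lemma 3, the model generates every $P$ within $\gamma w$ of $P^*$, whatever the graph.

The policy lowers $u(x_1',0)$ by $\kappa'$. The columns of the $B_j$ for $x_1'$ are zero, so value differences at all other states are unchanged. At $x_1'$, the number $t_1$ is replaced by $t_1+\kappa'$. By (8),
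$$t_1+\kappa'\ge\kappa'q^\circ(y(F)).$$

If the answer is no, then $t_1+\kappa'\ge0$ for every $F$. Monotonicity of $\Lambda_0$ and Lemma 3(i) give
$$\eta(F)\le p(0|x_1)\le\delta/2+\gamma w\le\delta.$$

If the answer is yes, take $y\in(0,1)^N$ with $q^\circ(y)<0$ and construct $F$ as in Lemma 3(iii). By (9), $t_1+\kappa'<-6r$ for small $r$. The entire extra mass then chooses action 0 at $x_1'$ after the tax, so $\eta(F)\ge1-\delta$. Apply Lemma 1 to the $K$ points $z(x)$ and the one new point. It yields a finite Gumbel mixture with the same $W$ and $\Lambda$ at these points, and hence the same $P$ and $\eta$. ∎

*Proof of Theorem 4.* CCP vectors in which two states have equal probabilities form a null set, which we discard. Let $\mathcal U$ consist of $\mathbb R^d$ and all finite unions of open balls with rational centers and radii. For $U\in\mathcal U$, define
$$\nu_U(\cdot)=\Pi\big(\theta\in U,\ P(\theta,F)\in\cdot\,\big).$$
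Let $\pi_U$ be the density of its absolutely continuous part, and write $\pi=\pi_{\mathbb R^d}$.

*Step 1: for almost every $P_0$, $\pi_U(P_0)>0$ if and only if $I(P_0)\cap U\ne\emptyset$.* The measure $\nu_U$ is carried by the set of $P$ with $I(P)\cap U\ne\emptyset$, which gives "only if".

Now let $\theta_1\in I(P_1)\cap U$. Lemma 1(iii) gives a mixture with positive weights that generates $P_1$ at $\theta_1$, and whose component expectations of $h$ affinely span $\mathbb R^D$. For $P$ near $P_1$, we can choose weights, affine in $P$, that keep every $W(z(x))$ fixed and set $\Lambda(z(x))=p(\cdot|x)$. The same $Q$ still solves (1)–(2), so these weights generate $P$.

The map from $\theta$ and the mixture parameters to the CCPs is continuously differentiable. This follows from the implicit function theorem, since the Bellman operator is smooth in its arguments and is a contraction in $Q$. We have just constructed a differentiable local right inverse, so the derivative of this map is onto. Hence $P$ can be completed to a system of local coordinates. By (ii) and (iii), $\nu_U$ dominates a positive multiple of Lebesgue measure near $P_1$. A countable cover by such neighborhoods proves "if".

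*Step 2: local behavior of the prior.* By the Lebesgue differentiation theorem, almost every $P_0$ has the following property. For all $U\in\mathcal U$, the total variation measure
$$\tilde\nu_U=|\nu_U-\pi_U(P_0)\,\mathrm{Leb}|$$
gives mass $o(t^{KJ})$ to the ball of radius $t$ around $P_0$, as $t\to0$. Here Leb is Lebesgue measure on the bounded set of CCPs. Also, $\Pi(U|P=P_0)=\pi_U(P_0)/\pi(P_0)$ almost everywhere on $\{\pi>0\}$. Fix $P_0$ with $I(P_0)\ne\emptyset$ for which these statements and Step 1 hold.

*Step 3: the posterior.* Let $L_n(P)$ be the multinomial likelihood divided by its maximum. All entries of $P_0$ are positive, the state counts grow linearly in $n$, and $\hat P-P_0=O_p(n^{-1/2})$. Pinsker's inequality gives, uniformly in $P$ and for some $C>0$,
$$L_n(P)\le O_p(1)\,e^{-Cn\|P-P_0\|^2}.$$
Integrating over the level sets of this bound and using Step 2,
$$\int L_n\,d\tilde\nu_U=o_p(n^{-KJ/2}).$$
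A second-order expansion at $\hat P$ shows that $\int L_n\,dP\ge C'n^{-KJ/2}$, for some $C'>0$, with probability tending to one.

Taking $U=\mathbb R^d$, the posterior of $P$ is within $o_p(1)$ in total variation of the posterior under a flat prior. The latter is a product of Dirichlet distributions and satisfies the classical Bernstein–von Mises theorem. This proves (a).

For every $U\in\mathcal U$, the posterior probability of $\theta\in U$ is
$$\frac{\int L_n\,d\nu_U}{\int L_n\,d\nu_{\mathbb R^d}}\ \to\ \frac{\pi_U(P_0)}{\pi(P_0)}=\Pi(U|P=P_0)$$
in probability. Every nonempty open set is an increasing union of members of the countable family $\mathcal U$. The portmanteau theorem, applied along almost surely convergent subsequences, gives weak convergence. Step 1 identifies the support of the limit as the closure of $I(P_0)$. ∎
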